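# A Coupling Proof of the Transfer-WGAN Error Bound: Scope and Limits

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zhu, Zhang and Ren (2025) state a non-asymptotic error bound for a conditional generator trained on selected source domains. The distributions in their theorem can be read as laws of training pairs or as laws of fresh pairs. For training pairs, we prove the bound for every solution of the training problem, with fewer assumptions and a better rate, using two elementary lemmas and one coupling. For fresh pairs, we prove the stated rate for one admissible architecture under an explicit rule for choosing among solutions. The strongest reading, fresh pairs and every solution, is false, and we give a counterexample that satisfies all the original assumptions.

## 1 INTRODUCTION

A conditional generator turns noise into samples of a response $Y$ given a covariate $X$. When target data are scarce, it is natural to borrow from related domains. Zhu, Zhang and Ren (2025), henceforth ZZR, learn a common representation of $X$, discard the sources that look far from the target, and train a Wasserstein GAN on the remaining data. Their main result, Theorem 5.2, bounds the conditional error by a multiple of
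$$n^{-1/(r+q)}+n_0^{-1/(r+q)}.$$
Here $n$ and $n_0$ are the total and target sample sizes, and $r$ and $q$ are the dimensions of the representation and the response.

Their argument passes through oracle bounds and a selection-consistency theorem. It draws on network approximation rates, empirical Wasserstein rates, ghost samples and an entropy integral. We instead compute the minimum of the training objective exactly. At that minimum, the optimal transport plans cannot move the representation. They therefore couple the conditional distributions directly, at a cost that the selection rule has already bounded.

The contributions are as follows:

- For laws of training pairs, we prove ZZR's main theorem and their three oracle bounds for every solution (Theorems 1 and 2). The main proof consists of Lemmas 1 and 2 and one further paragraph.
- For laws of fresh pairs, we prove the bounded-support rates under a specified architecture and tie-breaking rule (Theorem 3).
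- We show that, for fresh pairs, some solutions have error bounded away from zero (Theorem 4). Thus we fall short of the strongest reading of ZZR's statement, because that reading is false.

**Notation.** We write $[T]=\{1,\dots,T\}$, $\sigma(s)=\max(s,0)$ and $Pf=\int f\,dP$. The class $\mathcal{NN}(p,p',W,H)$ consists of ReLU networks $\mathbb R^p\to\mathbb R^{p'}$ with at most $H$ hidden layers, each of width at most $W$. The class $\mathcal F_B^1$ consists of functions bounded by $B$ and 1-Lipschitz in the Euclidean norm, and
$$d_B(P,Q)=\sup_{f\in\mathcal F_B^1}(Pf-Qf).$$
The distance $W_1$ uses the $\ell_1$ cost, as in ZZR's algorithms. Every coupling $(Y',Y)$ of $P$ and $Q$ satisfies
$$d_B(P,Q)\le \mathbb E\|Y'-Y\|_1.\tag{1}$$

## 2 RELATED WORK

**Error bounds for conditional WGANs.** ZZR adapt the analysis of Liu et al. (2021). Both papers use a generator that interpolates the training noise. ZZR also use exact alignment of the empirical representations, and they mention that the representation may degenerate. We keep these ideas and add the observation that the optimal plans themselves fix the representation. We know of no other proof of ZZR's theorem.

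**Conditional transport.** Couplings that fix the conditioning variable are studied by Chemseddine et al. (2025), who also survey their earlier history. They show that the joint Wasserstein distance can be strictly smaller than the averaged conditional distance. ZZR use the opposite inequality in display (12) of their supplement and in the proof of their Theorem 4.3. Our argument avoids that step.

**Network interpolation.** Lemma 1 is a variant of known memorization results. Grouping points into blocks and stacking two-layer modules are ideas from Huang (2003), Yun et al. (2019), Daubechies et al. (2022) and Yang et al. (2022). We give a direct proof that reaches ZZR's smallest size constant. The staircase generator in Theorem 3 follows Yang et al. (2022), and the dyadic estimate used there goes back to Dudley (1969).

## 3 PROBLEM SET-UP

Domain $0$ is the target and domains $1,\dots,T$ are the sources. Domain $t$ supplies $n_t$ i.i.d. pairs $(x_i^{(t)},y_i^{(t)})\in\mathbb R^d\times\mathbb R^q$, independently of the other domains. Each pair receives an independent noise vector $\eta_i^{(t)}\sim P_\eta$ in $\mathbb R^m$.

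For a set of sources $A\subset[T]$, put $A_0=A\cup\{0\}$, $N=\sum_{t\in A_0}n_t$ and $w_t=n_t/N$. Let $\widehat{\mathbb E}_A$ denote the average over these $N$ triples $(x,y,\eta)$. A superscript $n_t$ marks an empirical law in domain $t$.

**Stage 1.** With weights $\lambda_t>0$, obtain $\hat R$ by minimizing over $(R,G)$
$$\sup_D\widehat{\mathbb E}_A\big[D(x,G(\eta,R(x)))-D(x,y)\big]+\sum_{t\in A}\lambda_tW_1\big(P^{n_t}_{R(X),Y},P^{n_0}_{R(X),Y}\big).\tag{2}$$

**Stage 2.** With $\hat z=\hat R(x)$, obtain $\hat G$ by minimizing over $G$
$$\sup_D\widehat{\mathbb E}_A\big[D(\hat z,G(\eta,\hat z))-D(\hat z,y)\big].\tag{3}$$

A *solution* is a measurable choice of global minimizers.

**Networks.** Representations lie in $\mathcal{NN}(d,r,W_R,H_R)$. Generators lie in $\mathcal{NN}(m+r,q,W_G,H_G)$ and are clipped to $[-U,U]^q$. Discriminators are the 1-Lipschitz networks of width at most $W_D$ and depth at most $H_D$. For the sample size $n\ge N$ specified below, ZZR take
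$$W_DH_D=\lceil\sqrt n\rceil,\qquad W_G^2H_G=c_1qn,\qquad W_R^2H_R=c_2rn,\qquad 12\le c_1,c_2\le384.$$
Their Lemma 3.5 asks for a suitably shaped generator without giving the range of shapes. We use the range of Yang et al. (2022), namely $W_G\ge7q+1$ and $H_G\ge2$. Some restriction is needed for interpolation, since the unclipped outputs of a width-one network lie on a line. We call these sizes *admissible*.

**Errors.** The joint and conditional errors are
$$\mathcal J=\mathbb E\,d_B\big(P_{\hat Z,\hat G},P^{(0)}_{\hat Z,Y}\big),\qquad 
\mathcal C=\mathbb E\int d_B\big(P_{\hat G|z},P^{(0)}_{Y|z}\big)\,P^{(0)}_{\hat Z}(dz).$$
Because the networks depend on the data, the laws in these formulas have two possible meanings.

*Training laws.* Put
$$\mu_t=\frac1{n_t}\sum_i\delta_{(\hat z_i^{(t)},\,y_i^{(t)})},\qquad 
\nu=\frac1N\sum_{t\in A_0}\sum_i\delta_{(\hat z_i^{(t)},\,\hat G(\eta_i^{(t)},\hat z_i^{(t)}))}.$$
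Fix any sub-σ-field $\mathcal H$ of the training randomness, and set
$$P^{(t)}_{\hat Z,Y}=\mathbb E[\mu_t\mid\mathcal H],\qquad P_{\hat Z,\hat G}=\mathbb E[\nu\mid\mathcal H].$$
Trivial $\mathcal H$ gives the law of a randomly indexed training pair. Taking $\mathcal H$ to be generated by $\hat G$ gives ZZR's outer expectation over $\hat G$. Our results hold for every $\mathcal H$.

*Fresh laws.* Freeze the networks. Then $P^{(t)}_{\hat Z,Y}$ is the law of $(\hat R(X),Y)$ for a new observation from domain $t$. Likewise, $P_{\hat Z,\hat G}$ is the law of $(\hat R(X),\hat G(\eta,\hat R(X)))$ for new noise and a new $X$ from the mixture with weights $w_t$.

ZZR's text contains both meanings. Their Section 4 introduces $P^{(t)}_{\hat Z}$ as the law of $\hat R(x_i^{(t)})$, and their bound on the term $\mathcal E_4$ evaluates the networks at their own training points. Their statistical motivation, however, concerns fresh laws.

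**Assumptions.** We retain ZZR's numbering. Let $S\subset[T]$ be the set of reliable sources.

1. This is a condition on the sources outside $S$. It is vacuous when $S=[T]$, and we never use it.
2. For some $\delta>0$, in the target and every reliable source,
$$\mathbb E\big[\|(\hat Z,Y)\|\,\mathbb I_{\{\|(\hat Z,Y)\|>\log n\}}\big]=O\big(n^{-(\log n)^\delta/(r+q)}\big).$$
3. $P_\eta$ has a Lebesgue density.
4. For some $h=O(\max\{n^{-1/(r+q)},n_0^{-1/r}\})$ and all $t\in S$,
$$\int d_B\big(P^{(t)}_{Y|z},P^{(0)}_{Y|z}\big)\,P^{(t)}_{\hat Z}(dz)\le h.$$
5. For some $K>1$, the map $z\mapsto P^{(0)}_{Y|z}$ is $(K-1)/(2B)$-Lipschitz in total variation.
6. The corresponding map for the representation used in source selection is $(K-1)$-Lipschitz in $W_1$.

## 4 ORACLE TRANSFER-WGAN

The oracle procedure takes $A=S$ and $n=N$.

**Theorem 1.** *Use training laws and admissible sizes, and let Assumptions 3 and 4 hold. Every solution satisfies the following.*

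*(a) If the responses lie in $[-U,U]^q$, then $\mathcal J\le\mathcal C\le h$.*

*(b) If instead Assumption 2 holds and the clipping level is $U=\log n$, then $\mathcal J\le h+O(1/n)$.*

**Remark.** Both bounds are $O(n^{-1/(r+q)}+n_0^{-1/r})$. For training laws, they give ZZR's Theorems 4.1–4.3 without Assumption 5 and without a logarithmic factor.

## 5 SELECTED TRANSFER-WGAN

### 5.1 Selection Criterion

Now let $n=\sum_{t=0}^Tn_t$. Stage 1 with all sources gives a preliminary representation $\tilde Z=\tilde R(X)$. For a constant $C>0$, define
$$\tau=C\max\{n^{-1/(r+q)},n_0^{-1/r}\},\qquad 
\hat S=\big\{t\in[T]:W_1(P^{n_t}_{\tilde Z,Y},P^{n_0}_{\tilde Z,Y})\le\tau\big\}.$$
Both stages are then run with $A=\hat S$. Dropping coordinates cannot increase a transport cost, so
$$\Delta_t:=W_1(P_Y^{n_t},P_Y^{n_0})\le\tau\qquad\text{for all }t\in\hat S.\tag{4}$$
This is the only property of the selection step that we need.

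### 5.2 Theoretical results

**Theorem 2 (main bound).** *Use training laws and admissible sizes. Let the responses lie in $[-U,U]^q$, and let Assumption 3 hold. Every solution of the selected procedure satisfies*
$$\mathcal C\le\tau\le C\big(n^{-1/(r+q)}+n_0^{-1/(r+q)}\big).$$

**Theorem 3.** *Use fresh laws. Let the responses lie in $[-U,U]^q$, let Assumption 3 hold, and let $n>q$. Take the admissible generator size $W_G=8q$, $H_G=\lceil n/q\rceil$. There is a solution, constructed from the training sample and $P_\eta$ alone, for which the selected procedure satisfies*
$$\mathcal C=\mathcal J\le\tau+O\big(n_0^{-1/(q+1)}\big)=O\big(n^{-1/(r+q)}+n_0^{-1/(r+q)}\big).$$
*For the oracle procedure, the same rule gives $\mathcal C=\mathcal J\le h+O(n^{-1/(q+1)})$ whenever Assumption 4 holds for the resulting representation.*

**Remark 1.** Theorem 2 is ZZR's Theorem 5.2 for training laws. It drops Assumptions 1, 4, 5 and 6, and it improves $n_0^{-1/(r+q)}$ to $n_0^{-1/r}$. It makes no claim about generalization.

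**Remark 2.** The rule in Theorem 3 uses a constant representation. This is possible because neither the objective (2) nor the error $\mathcal C$ forces $\hat Z$ to retain information about $X$.

## 6 A COUNTEREXAMPLE

**Theorem 4.** *Use fresh laws, with $d=2$, $r=q=m=U=1$ and Gaussian noise. There is a fixed bounded distribution, common to all domains, with the following property. For all sample sizes with $n\ge2$, each of the two procedures has admissible network sizes and a solution that satisfies Assumptions 1–6 with $S=[T]$, but for which*
$$\mathcal C\ge\mathcal J\ge\min(B,1)/16.$$
*Moreover, if $T=1$ and $n_1=n_0^2$, then $\mathbb P(\hat S=S)\to0$.*

The first assertion refutes ZZR's Theorems 4.1–4.3 and 5.2 for fresh laws and arbitrary solutions. The second refutes their selection-consistency statement, Theorem 5.1, as printed. The first assertion concerns the estimator they analyze, which uses one noise vector per observation. Their implementation redraws the noise during training and is not covered by it.

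## 7 CONCLUSIONS

At the prescribed network sizes, the Transfer-WGAN bound for training laws follows from an equality case in optimal transport. The same interpolation capacity rules out a fresh-sample guarantee for arbitrary solutions.

A guarantee with an informative representation may also require a different rate. For a scalar response and an observed covariate in $[0,1]^r$, Park et al. (2026, Theorem 2.5) show that the minimax integrated $W_1$ error over $W_1$-Lipschitz conditional laws on $[0,1]$ has order $n^{-1/(r+2)}$. This is slower than $n^{-1/(r+1)}$.

# Supplementary Materials

## A. OUTLINE OF THE ERROR ANALYSIS

Lemma 1 shows that the generator can fit the responses from the noise alone. A constant representation is then optimal in Stage 1. Lemma 2 compares an arbitrary solution with this one and deduces that its optimal plans move only the response. Theorem 2 follows by sampling from those plans, and it does not depend on the other three theorems.

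## B. THEORETICAL RESULTS

### B.1 Proofs of the lemmas

**Lemma 1.** *Let $W\ge7q+1$, $H\ge2$ and $W^2H\ge12qN$. For any reals $s_1<\dots<s_N$ and any $y_1,\dots,y_N\in\mathbb R^q$, some $g\in\mathcal{NN}(1,q,W,H)$ satisfies $g(s_i)=y_i$ for all $i$.*

*Proof.* Put
$$a=\Big\lfloor\frac{W-q-1}2\Big\rfloor\ge\frac{5W}{16},\qquad 
b=\Big\lfloor\frac{W-1}q\Big\rfloor\ge\frac{6W}{7q},\qquad 
k=\Big\lfloor\frac H2\Big\rfloor\ge\frac H3.$$
Then $abk\ge5W^2H/(56q)\ge N$. After adding dummy points, split the points, in order, into $k$ groups. Each group consists of $a$ blocks of $b$ points.

*One block.* Fix an output coordinate. Through the $j$th data point of the block, draw the line $L_j$ of slope $(-1)^{j-1}M$. For large $M$, the lines $L_j$ and $L_{j+1}$ meet at an abscissa $v_j$ between their two data points. Hence the zigzag
$$L_1(s)+\sum_{j=1}^{b-1}(-1)^j\sigma\big(2M(s-v_j)\big)\tag{5}$$
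interpolates the block.

*One group.* Place two knots $u<u'$ in the gap before each block. A combination of $\sigma(s-u)$ and $\sigma(s-u')$ vanishes to the left of $u$ and can equal any affine function to the right of $u'$. Working from left to right, a combination of these $2a$ units can therefore equal any prescribed affine function on each block.

Choose such combinations $\phi_0,\dots,\phi_{b-1}$ so that
$$\phi_0+\sum_{j=1}^{b-1}(-1)^j\sigma(\phi_j)$$
agrees on each block with that block's zigzag (5). Do this for all $q$ coordinates, sharing the first layer. The resulting module has layers of $2a$ and $q(b-1)$ units. It fits arbitrary values on its group and vanishes on all earlier groups.

*All groups.* Stack $k$ modules, each fitting on its group the residual left by its predecessors. Add $q+1$ units per layer to carry $s$ and the running sum, which also receives the terms $\phi_0$. Large biases keep these units in the linear range of $\sigma$ at all data points. The widths are $2a+q+1\le W$ and $qb+1\le W$, and the depth is $2k\le H$. □

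Write $s_i^{(t)}$ for the first coordinate of $\eta_i^{(t)}$. By Assumption 3, these numbers are almost surely distinct, and we work on that event from now on. Call $G$ a *noise interpolant* if it depends only on the first noise coordinate and sends $s_i^{(t)}$ to $y_i^{(t)}$ for all $t\in A_0$ and all $i$.

**Lemma 2.** *Suppose that the sizes are admissible and the training responses lie in $[-U,U]^q$. For every $A$:*

*(a) A noise interpolant exists. Any noise interpolant, together with any $R$ that vanishes on the training inputs, minimizes both (2) and (3).*

*(b) For every solution and every $t\in A$, each optimal plan $\gamma$ between $\mu_t$ and $\mu_0$ has cost $\Delta_t$, and $\hat z_i^{(t)}=\hat z_j^{(0)}$ whenever $\gamma_{ij}>0$.*

*(c) Every solution satisfies $\nu=\sum_{t\in A_0}w_t\mu_t$.*

*Proof.* (a) Existence follows from Lemma 1, since clipping leaves the responses unchanged. Both adversarial terms are nonnegative because $D=0$ is allowed. The $t$th transport distance in (2) is at least $\Delta_t$. The stated pair attains all these lower bounds simultaneously.

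(b) Since $R\equiv0$ is available and all $\lambda_t$ are positive, every minimizer of (2) attains each of those lower bounds. Thus
$$\Delta_t=\sum_{i,j}\gamma_{ij}\|\hat z_i^{(t)}-\hat z_j^{(0)}\|_1+\sum_{i,j}\gamma_{ij}\|y_i^{(t)}-y_j^{(0)}\|_1 .$$
The second sum is at least $\Delta_t$ by definition, so the first is zero.

(c) Put $\rho=\nu-\sum_tw_t\mu_t$. By (a), the minimum in (3) is zero, whatever $\hat R$ is. Hence $\rho D\le0$ for every discriminator $D$.

Suppose that $\rho\ne0$, and let $u$ have the largest Euclidean norm in its finite support. Since $\rho$ has total mass zero, $u\neq0$. Put $e=u/\|u\|_2$. Every other support point $u'$ satisfies $\langle e,u'\rangle<\|u\|_2$. For $c$ slightly below $\|u\|_2$, the discriminators $\pm\sigma(\langle e,\cdot\rangle-c)$ are therefore nonzero at $u$ and zero on the rest of the support. One of them has $\rho D>0$, a contradiction. □

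### B.2 Proofs of the theorems

**Proof of Theorem 1.** (a) Take conditional expectations in Lemma 2(b) and (c). This gives
$$P^{(t)}_{\hat Z}=P^{(0)}_{\hat Z}\quad(t\in S),\qquad P_{\hat Z,\hat G}=\sum_tw_tP^{(t)}_{\hat Z,Y}.\tag{6}$$
Hence $P_{\hat G|z}=\sum_tw_tP^{(t)}_{Y|z}$ for almost every $z$. Convexity of $d_B$ and Assumption 4 yield $\mathcal C\le h$. Also $\mathcal J\le\mathcal C$, because the $z$-marginals agree and $f(z,\cdot)\in\mathcal F^1_B$ whenever $f\in\mathcal F_B^1$.

(b) Let $p$ be the conditional probability, given $\mathcal H$, that some training response lies outside $[-\log n,\log n]^q$. Assumption 2 and a union bound give
$$\mathbb Ep=O\big(n^{1-(\log n)^\delta/(r+q)}\big)=O(1/n).$$
Lemma 2 applies off that event, so each identity in (6) holds up to total variation $p$. For $f\in\mathcal F_B^1$, put $\bar f(z)=\int f(z,y)P^{(0)}_{Y|z}(dy)$. Then
$$\begin{aligned}
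(P_{\hat Z,\hat G}-P^{(0)}_{\hat Z,Y})f={}&\Big(P_{\hat Z,\hat G}-\sum_tw_tP^{(t)}_{\hat Z,Y}\Big)f
+\sum_tw_t\big(P^{(t)}_{\hat Z,Y}f-P^{(t)}_{\hat Z}\bar f\big)\\
&+\sum_tw_t\big(P^{(t)}_{\hat Z}-P^{(0)}_{\hat Z}\big)\bar f .
\end{aligned}$$
The three terms are at most $2Bp$, $h$ and $2Bp$. Therefore $\mathcal J\le h+4B\,\mathbb Ep$. □

**Proof of Theorem 2.** For $t\in\hat S$, let $\gamma^t$ be an optimal plan between $\mu_t$ and $\mu_0$. To make the choice measurable, take the first optimal vertex of the $n_t\times n_0$ transport polytope in a fixed ordering. Let $\gamma^0$ be the diagonal plan. Given the training run, draw $t$ with probability $w_t$, draw $(i,j)$ from $\gamma^t$, and set
$$Z=\hat z_i^{(t)}=\hat z_j^{(0)},\qquad Y'=y_i^{(t)},\qquad Y=y_j^{(0)}.$$
The two expressions for $Z$ agree by Lemma 2(b). Given the training run, $(Z,Y)$ has law $\mu_0$, and $(Z,Y')$ has law $\nu$ by Lemma 2(c). So, given $\mathcal H$ and $Z$, the pair $(Y',Y)$ couples $P_{\hat G|Z}$ with $P^{(0)}_{Y|Z}$. By (1), Lemma 2(b) and (4),
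$$\mathcal C\le\mathbb E\|Y'-Y\|_1=\mathbb E\sum_{t\in\hat S}w_t\Delta_t\le\tau.\qquad\square$$

**Proof of Theorem 3.** *The rule.* In every training problem take $R\equiv0$, and list the pooled noise coordinates and responses as $(s_i,y_i)_{i\le N}$. Cut the line into $N$ intervals of equal probability under the first noise coordinate. Start with the step function equal to $y_i$ on the $i$th interval. For each $i$, reset it to $y_i$ on a short interval around $s_i$. There are now fewer than $3N$ jumps. Replace each by a steep linear ramp, which costs two ReLU units.

Choose the modifications short enough to have total probability at most $1/n$ and to preserve the values at the $s_i$. The resulting function $g$ sends $s_i$ to $y_i$. Its law under fresh noise is within total variation $1/n$ of $\sum_tw_tP_Y^{n_t}$.

A layer of width $8q$ holds $3q$ ramps and $q+1$ carrying units, so $\lceil n/q\rceil$ layers compute $g$. This representation is exact on the whole line: sums of ramps are bounded, and the input need only be carried as $\sigma(s-v_{\min})$, where $v_{\min}$ is the leftmost knot. The size is admissible, with $64\le c_1\le128$. By Lemma 2(a), we have a solution. Its representation is constant, so
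$$\mathcal C=\mathcal J\le\frac{2B}n+\mathbb E\,d_B\Big(\sum_tw_tP_Y^{n_t},\,P_Y^{(0)}\Big).\tag{7}$$

*Sampling error.* Let $\hat P$ be the empirical law of $k$ independent points of $[-U,U]^q$, and let $P=\mathbb E\hat P$. Every cell $Q$ satisfies $\operatorname{Var}\hat P(Q)\le P(Q)/k$. Summing over the $2^{jq}$ dyadic cells of level $j$, Cauchy–Schwarz gives
$$\mathbb E\sum_Q|\hat P(Q)-P(Q)|\le2^{jq/2}k^{-1/2}.$$
Approximate a 1-Lipschitz function by its values at the cell centers. The level-$j$ error is $O(2^{-j})$, and the level-$0$ approximation is constant. Telescoping up to level $L$ gives
$$\mathbb E\,d_B(\hat P,P)=O\Big(2^{-L}+k^{-1/2}\sum_{j=1}^L2^{j(q/2-1)}\Big).$$
Take $2^L\le k^{1/(q+1)}<2^{L+1}$ and use $2^{j(q/2-1)}\le2^{-j/2}2^{L(q-1)/2}$. Then
$$\mathbb E\,d_B(\hat P,P)=O\big(k^{-1/(q+1)}\big),\tag{8}$$
with a constant depending only on $U$ and $q$.

For the selected procedure, (4) puts $\sum_tw_tP_Y^{n_t}$ within $\tau$ of $P_Y^{n_0}$. Apply (8) to the target sample and substitute in (7). For the oracle procedure, Assumption 4 puts $\sum_tw_tP_Y^{(t)}$ within $h$ of $P_Y^{(0)}$. Apply (8) to the pooled sample. □

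**Proof of Theorem 4.** *The distribution.* Let $Y,\xi_1,\xi_2,\dots$ be independent fair bits. Put
$$V=\sum_{j\ge1}3\xi_j4^{-j},\qquad X=(Y,V).$$
Choose $k$ with $2^k\ge4n$. The first $k$ digits split the support of $V$ into cells of probability $2^{-k}$. Each cell has diameter $4^{-k}$, and distinct cells are at least $2\cdot4^{-k}$ apart.

*The solution.* Let $v_1,\dots,v_n$ be the observed values of $V$, and define
$$R(y,v)=\sigma\Big(y-\sum_{i=1}^n\sigma\big(2-4^k|v-v_i|\big)\Big).$$
On the support of $X$, this equals $0$ if the cell of $v$ contains an observation, and it equals $y$ otherwise.

Each summand costs three units, because $\sigma(2-|u|)=\sigma(u+2)-2\sigma(u)+\sigma(u-2)$. Subtract one summand per layer, carrying $v$ and the positive part of the running difference. This computes $R$ on $[0,1]^2$ with width $5$ and depth $n+1$. We may therefore take the admissible sizes $(W_R,H_R)=(5,2n)$ and $(W_G,H_G)=(8,n)$.

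Let $\hat G$ be a noise interpolant for the whole sample, and set $\tilde R=\hat R=R$. Since $R$ vanishes on every training input, Lemma 2(a) shows that this is a solution for every $A$.

*The assumptions.* All domains have the same fresh law, so $S=[T]$. Assumption 1 is vacuous, and the integral in Assumption 4 is zero. Assumption 2 holds by boundedness, and Assumption 3 holds for Gaussian noise. The representation takes only the values $0$ and $1$. Extend its two conditional laws linearly on $[0,1]$ and constantly outside. Assumptions 5 and 6 then hold with $K=2+2B$.

*The error.* Condition on the training run. The observed cells have total probability at most $1/4$, so
$$\pi:=\mathbb P(\hat Z=1)\in[3/8,1/2].$$
Let $\kappa$ clip to $[0,1]$, put $\beta=\min(B,1)/2$, and define
$$f(z,y)=\beta\big(\kappa(z)-\tfrac12\big)\kappa(y).$$
Then $\pm f\in\mathcal F_B^1$. Since $\hat ZY=\hat Z$,
$$P^{(0)}_{\hat Z,Y}f=\beta\big(\pi-\tfrac14\big)\ge\beta/8.$$
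The generated response depends only on the fresh noise, so it is independent of $\hat Z$. Hence
$$P_{\hat Z,\hat G}f=\beta\big(\pi-\tfrac12\big)\,\mathbb E\kappa(\hat G)\le0.$$
Thus $\mathcal J\ge\beta/8$. The $z$-marginals agree, so $\mathcal C\ge\mathcal J$, as in Theorem 1(a).

*Selection.* If $T=1$ and $n_1=n_0^2$, then $\tau=C/n_0$. By (4), selecting the source requires the two sample means of $Y$ to differ by at most $C/n_0$. Given the source sample, this confines a $\operatorname{Binomial}(n_0,1/2)$ variable to at most $2C+1$ values. Each has probability $O(n_0^{-1/2})$, so $\mathbb P(\hat S=S)\to0$. □
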